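# OUTER APPROXIMATION FOR MIXED INTEGER SECOND ORDER CONE PROGRAMS WITHOUT BOUNDEDNESS OR CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an outer approximation algorithm that solves every mixed integer second order cone program with $p$ integer variables in $O(p2^p)$ iterations. The variables may be unbounded, the subproblems may have duality gaps, and the infimum need not be attained. Each iteration adds at most two lexicographic linear cuts, and some instances require $2^p$ such cuts. The algorithm works in exact arithmetic. It calls a solver for integer linear feasibility and, polynomially often per iteration, a solver for primal and dual strictly feasible cone programs. The bounds count iterations, cuts and cone programs, but not the work spent on the integer master problem.

**Key words.** Mixed Integer Nonlinear Programming, Second Order Cone Programming, Outer Approximation, Facial Reduction

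**AMS(MOS) subject classifications.** 90C11, 90C25

## 1. Introduction.

A mixed integer second order cone program (MISOCP) asks for

$$v^*=\inf\{c^Tx:\ Ax=b,\ x\in\mathcal K,\ x_J\in\mathbb Z^p\}\in[-\infty,\infty].\tag{1.1}$$

Here the data are real, $p=|J|\ge1$, and $\mathcal K$ is a product of $N$ second order cones $\{(x_{i0},x_{i1}):\|x_{i1}\|\le x_{i0}\}$. The half-line counts as such a cone, so any bounds on the variables can be included with slacks.

Outer approximation goes back to Duran and Grossmann [2] and Fletcher and Leyffer [3]. Drewes and Ulbrich [1, Theorem 3.1] prove finite termination for (1.1) under two assumptions. The linear constraints must define a bounded set (A1), and the subproblems with fixed integer variables must satisfy Slater's condition (A2). If A2 fails, they resort to branching within the finite bounds. Lubin et al. [4] treat general cones under strong duality and show that polyhedral outer approximation can fail without it. Coey, Lubin and Vielma [5] assume well-posed subproblems and bounded integer variables. For differentiable problems on compact sets, Tamm and Kronqvist [6] need a constraint qualification only at optimal assignments, but obtain no iteration bound. All these proofs use that there are finitely many assignments.

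Centerpoint methods (Basu and Oertel [7]) need $O(p2^p\log R)$ cuts for pure integer problems in a box of side $R$. Khachiyan and Porkolab [9] extend Lenstra's recursion [8] to unbounded convex semialgebraic sets, with an integer variable as objective.

In this paper we remove A1, A2 and the bounds on $x_J$ together, and we bound the number of iterations by $O(p2^p)$ for all data (Theorem 3.1). The algorithm returns $v^*$ exactly, even if it is not attained. A second run finds an optimal solution if there is one. The number of cuts is optimal up to a factor $O(p)$. The algorithm differs from that of [1], since ordinary linearizations cannot give such a result (Section 4).

We call a second order cone program (SOCP) *regular* if it and its dual are strictly feasible. We compute exactly and use two oracles.

- **O1** returns an optimal primal-dual pair of a regular SOCP.
- **O2** returns an integer solution of a finite system of linear equations and weak or strict inequalities, or reports that none exists.

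Section 2 adapts known continuous tools: facial reduction [10], its realization by regular problems (Lourenço, Muramatsu and Tsuchiya [11]), the resulting infeasibility certificates [12], and lexicographic separation [13]. Section 3 contains the new argument, which eliminates whole residue classes of assignments. It uses flat directions as in [8] and the parity argument of Bell and Scarf [15, 16]. Residues modulo a number polynomial in $p$ were used for integer programming by Dadush, Eisenbrand and Rothvoss [14]. As in generalized Benders decomposition [17], the master problem contains only the integer variables.

## 2. Lexicographic Cuts.

In this section $A,b,\mathcal K$ denote generic data.

### 2.1. Representable Sets.

A set is *representable of order $k$* if it is given as $Y=\{Dx:Ax=b,\ x\in\mathcal K\}$, where $\mathcal K$ is a product of $k$ second order cones. Any number of free variables fit into the tail of one extra cone. Hence products, intersections, affine images and affine preimages are representable, and orders add up to a constant.

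A strict inequality $\eta>0$ is representable, since it holds if and only if $\|(2,\eta-\xi)\|\le\eta+\xi$ for some $\xi$. For constant $\gamma>0$, the set $\{\eta\ge0:\eta_1\cdots\eta_r\ge\gamma\}$ has order $O(r)$, see [18].

LEMMA 2.1. *Let $\mathcal K$ be a product of $k$ second order cones and $\mathcal L$ a subspace. With at most $2k+1$ calls of O1 one finds vectors $s^1,\dots,s^m\in\mathcal L^\perp$, faces $\mathcal K=\mathcal K^0\supset\dots\supset\mathcal K^m$, and a point of $\mathcal L\cap\operatorname{ri}\mathcal K^m$, such that $s^i$ is nonnegative on $\mathcal K^{i-1}$ and $\mathcal K^i=\mathcal K^{i-1}\cap(s^i)^\perp$.*

*Proof.* Take $e\in\operatorname{int}\mathcal K$, and stop if $e\in\mathcal L$. Otherwise solve the dual pair

$$\min\{\theta:\ x-\theta e\in\mathcal L,\ e^Tx\le1,\ x\in\mathcal K\},$$

$$\max\{-\mu:\ s\in\mathcal L^\perp,\ e^Ts=1,\ s+\mu e\in\mathcal K,\ \mu\ge0\}.$$

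The pair is regular: take $x=\theta e$ with small $\theta>0$, and take $\mu$ large. Its value is at most zero. If the value is negative, then $x-\theta e\in\mathcal L\cap\operatorname{int}\mathcal K$ and we stop. Otherwise $0\ne s\in\mathcal K\cap\mathcal L^\perp$.

In the face $\mathcal K\cap s^\perp$, each factor with $s_i\ne0$ has shrunk to a ray or to $\{0\}$. This can happen at most twice per factor. Within its span $V$ the face is again a product of second order cones, so we repeat with $\mathcal L\cap V$. Since $(\mathcal L\cap V)^\perp=\mathcal L^\perp+V^\perp$, a vector found there agrees on $V$ with a vector of $\mathcal L^\perp$. □

Let $Y^\#=\{(a,\alpha):a^Ty\ge\alpha\ \text{for all }y\in Y\}$.

LEMMA 2.2. *For $Y$ representable of order $k$, each of the following tasks takes $O(k)$ calls of O1:*

1. *decide whether $Y$ is empty, and if not, find a point of $Y$ and its affine hull;*
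2. *for $Y\neq\emptyset$, represent $Y^\#$, $\operatorname{cl}Y$ and the recession cone of $\operatorname{cl}Y$ with order $k+O(1)$;*
3. *compute the infimum of a linear function on $Y$, and a minimizer if one exists.*

*Proof.* 1.: Apply Lemma 2.1 to $\mathcal K\times\mathbb R_+$ and $\{(x,\theta):Ax=\theta b\}$. The set $Y$ is empty exactly if the returned point has $\theta=0$. Otherwise we scale to $\theta=1$ and pass to the final face. We may then assume $Ax^0=b$ for a known $x^0\in\operatorname{int}\mathcal K$, so $\operatorname{aff}Y=\{Dx:Ax=b\}$.

2.: By conic duality under Slater's condition [18], $(a,\alpha)\in Y^\#$ if and only if $D^Ta-A^T\lambda\in\mathcal K$ and $b^T\lambda\ge\alpha$ for some $\lambda$. Repeat the construction for $Y^\#$. A vector $y$ lies in $\operatorname{cl}Y$ exactly if $(y,-1)$ is nonnegative on $Y^\#$. It is a recession direction of $\operatorname{cl}Y$ exactly if $(y,0)$ is nonnegative on $Y^\#$.

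3.: Write the objective as $g^Tx$. By duality the infimum equals

$$g^Tx^0-\min\{s^Tx^0:\ s\in\mathcal K\cap(g+\operatorname{range}A^T)\},$$

read as $-\infty$ if there is no such $s$. The reduction in part 1 detects that case, or makes the inner problem strictly feasible over a face. Its objective is positive on the nonzero points of this face, so the zero multiplier is strictly dual feasible. Thus O1 gives the value. Part 1 then decides whether the set of minimizers is empty, and finds one if not. □

### 2.2. Cut Generation by Facial Reduction.

A *lexicographic cut* in $\mathbb R^p$ is a condition

$$(\ell_1(z),\dots,\ell_m(z))\ge_{\rm lex}0$$

with affine functions $\ell_i$. It states that the first nonzero entry, if any, is positive. Its solution set is convex, has a convex complement, and is a finite union of sets accepted by O2.

LEMMA 2.3. *Let $Y,Y'\subset\mathbb R^p$ be disjoint and representable of order at most $k$. With $O(k)$ calls of O1 one finds a lexicographic cut with at most $p+1$ entries that holds on $Y$ and fails at every point of $Y'$.*

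*Proof.* Mark the data of $Y'$ by primes. Apply Lemma 2.1 to $\mathcal K\times\mathcal K'\times\mathbb R_+$ and

$$\mathcal L=\{(x,x',\theta):\ Ax=\theta b,\ A'x'=\theta b',\ Dx=D'x'\}.$$

By disjointness the returned point has $\theta=0$, so $\theta$ vanishes on the final face. As a linear form, each $s^i$ can be written as

$$\lambda_i^T(Ax-\theta b)+\lambda_i'^T(A'x'-\theta b')+a_i^T(Dx-D'x').$$

Put $\ell_i(z)=a_i^Tz+\lambda_i^Tb$. At any point of the cone the values of $s^1,\dots,s^m$ are lexicographically nonnegative, and they all vanish only on the final face.

For $z=Dx\in Y$, the values at $(x,0,0)$ are $\ell_i(z)$, so the cut holds. For $z=D'x'\in Y'$, the values at $(0,x',1)$ are $-\ell_i(z)$. This point is outside the final face, so the cut fails. Finally, deleting each $\ell_i$ that is a linear combination of its predecessors leaves the cut unchanged. □

## 3. Residue Class based Outer Approximation.

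Let $F=\{x\in\mathcal K:Ax=b\}$ be the continuous relaxation of (1.1). For $t\in[-\infty,\infty]$ put

$$C(t)=\{x_J:\ x\in F,\ c^Tx<t\}.$$

This set is representable of order $O(N)$, and $v^*\ge t$ if and only if it contains no integer point. The algorithm maintains a bound $U$ and the solution set $P$ of finitely many lexicographic cuts, such that

$$v^*\le U,\qquad C(U)\subset P.\tag{3.1}$$

Once $P\cap\mathbb Z^p=\emptyset$, we have $U=v^*$.

The affine hull of the integer points of a finite union of linear systems can be found with O2, by repeatedly asking for a point outside the current hull. A lattice basis then comes from the Hermite normal form. We use this without further mention.

### 3.1. Nonlinear Subproblems on Affine Subspaces.

Let $W$ be the affine hull of a nonempty set of integer points, and let $d=\dim W$. Write $W\cap\mathbb Z^p=z^0+V\mathbb Z^d$ and define

$$v(W)=\inf\{c^Tx:x\in F,\ x_J\in W\},\qquad G(t)=\{\zeta\in\mathbb R^d:z^0+V\zeta\in C(t)\}.$$

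For $d=0$ this is the usual subproblem with fixed integer variables. The *width* of a set $G$ in direction $u$ is $\sup\{u^Ty:y\in G-G\}$. We put

$$\omega=p^3,\qquad\Omega=2p^2\omega.$$

The flatness theorem [19, Chapter VII] says that a convex body in $\mathbb R^d$ without integer points has width at most $d^{5/2}\le\omega$ in some direction $u\in\mathbb Z^d\setminus\{0\}$. The bound $\omega$ extends to every convex set with nonempty interior and no integer point. Indeed, exhaust the interior by increasing convex bodies. Their sets of such directions are finite, nonempty and decreasing, so they have a common element.

For the next two lemmas assume that $d\ge1$ and that $G(\infty)$ has nonempty interior. Define

$$\mathcal D_0=\{(y,t):t\in\mathbb R,\ y\in G(t)-G(t)\},\qquad \mathcal D=\operatorname{cl}\mathcal D_0,$$

$$B(t)=\{y:(y,t)\in\mathcal D\},\qquad L=\{y:(y,0)\in\operatorname{rec}\mathcal D\}.$$

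Two copies of $F$ represent $\mathcal D_0$. By Lemma 2.2 we obtain $L$ and a representation of $\mathcal D$ of order $O(N)$. The sets $B(t)$ increase with $t$ and are nonempty exactly for real $t\ge v(W)$.

LEMMA 3.1.

1. *For real $t>v(W)$, the set $G(t)$ has nonempty interior and $B(t)=\operatorname{cl}(G(t)-G(t))$.*
2. *$L$ is a subspace, $B(t)=L+(B(t)\cap L^\perp)$, and $B(t)\cap L^\perp$ is compact.*
3. *If $v(W)=-\infty$, then $B(t)$ does not depend on $t$. We then also denote it by $B(-\infty)$.*

*Proof.* 1.: Take $x\in F$ with $x_J\in W$ and $c^Tx<t$. Lift $d+1$ affinely independent points of $G(\infty)$ to $F$ and contract them towards $x$. This gives a full-dimensional simplex in $G(t)$.

Now let $(y_k,t_k)\in\mathcal D_0$ tend to $(y,t)$, and choose $t_0\in(v(W),t)$. Then $(0,t_0)\in\mathcal D_0$. For fixed $\varepsilon\in(0,1)$ and large $k$ we have $(1-\varepsilon)t_k+\varepsilon t_0<t$, so $(1-\varepsilon)y_k\in G(t)-G(t)$ by convexity. Hence $y\in\operatorname{cl}(G(t)-G(t))$. The other inclusion is clear.

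2.: A nonempty $B(t)$ is closed, convex and symmetric, with recession cone $L$. So $L$ is its lineality space, and $B(t)\cap L^\perp$ has no nonzero recession direction.

3.: The closed convex set $\mathcal D$ contains the line $\{0\}\times\mathbb R$. □

For linearly independent $u_1,\dots,u_r\in\mathbb Z^d$, $r\ge1$, consider the following SOCP of order $O(rN)$:

$$\begin{aligned}\tau=\inf\ \ &t\\ \text{s.t. }\ &(y_j,t)\in\mathcal D,\quad u_j^Ty_j\ge0&&(1\le j\le r),\\ &u_i^Ty_j=0&&(i<j),\\ &\textstyle\prod_{j}u_j^Ty_j\ge(2p\omega)^r.\end{aligned}\tag{3.2}$$

Up to the level $\tau$, the sets $G(t)$ are thin.

LEMMA 3.2. *Let $v(W)<\theta\le\tau$, where $\theta=\infty$ is allowed. With $O(rN)$ calls of O1 one finds $u\in\mathbb Z^d\setminus\{0\}$ in whose direction $G(\theta)$ has width at most $\Omega$.*

*Proof.* The set $Z=\{(u_1^Ty,\dots,u_r^Ty):y\in G(\theta)-G(\theta)\}$ is a symmetric convex neighborhood of $0$. Put

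$$h_j=\sup\{\eta_j:\eta\in Z,\ \eta_1=\dots=\eta_{j-1}=0\}>0.$$

Any finitely many points of $G(\theta)$ lie in $G(t)$ for some real $t<\theta$, and (3.2) is infeasible at such $t$. Hence $\prod_jh_j\le(2p\omega)^r$, and every $h_j$ is finite.

On the subspace $\eta_1=\dots=\eta_{j-1}=0$, the form $\eta_j$ is bounded by $h_j$ times the gauge of $Z$. By the Hahn–Banach theorem there is a vector $f_j\in e_j+\operatorname{span}(e_1,\dots,e_{j-1})$ with $|f_j^T\eta|\le h_j$ on $Z$. Lemma 2.2 computes $h_j$, and then $f_j$ from the condition $(f_j,-h_j)\in Z^\#$.

The polytope $\operatorname{conv}\{\pm\Omega f_j/h_j\}$ has volume

$$\frac{2^r\Omega^r}{r!\prod_jh_j}\ge\frac{2^rp^r}{r!}\ge2^r.$$

By Minkowski's convex body theorem it contains an integer vector $g\ne0$, which O2 finds. Then $|g^T\eta|\le\Omega$ on $Z$, and we take $u=\sum_ig_iu_i$. □

PROPOSITION 3.1. *Given any $W$ as above and $U\ge v^*$, one finds with $O((d+1)^2N)$ calls of O1 a value $U'\in[v^*,U]$ and at most two lexicographic cuts valid for $C(U')$, with the following properties.*

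1. *In the coordinates $\zeta$, the part of $W$ satisfying the cuts is empty, or lies in a hyperplane, or has width at most $\Omega$ in a nonzero integer direction.*
2. *If $U'<U$, then $G(t)$ contains an integer point for every $t>U'$. If in addition $U'>v(W)$, this also holds for $t=U'$.*

*Proof.* Compute $v(W)$. If $d=0$ or $v(W)\ge U$, put $U'=\min\{U,v(W)\}$ and separate $C(U')$ from $W$ by Lemma 2.3. Otherwise, if $G(\infty)$ lies in a hyperplane, put $U'=U$ and separate $C(U)$ from the two open half-spaces of $W$ bounded by that hyperplane. In both cases the claims hold.

In the remaining case Lemmas 3.1 and 3.2 apply. We maintain a level $\theta$ and a set $Y$, the union of $L$ and finitely many points, such that

$$v(W)\le\theta<U,\qquad Y\subset B(\theta).$$

Start with $\theta=v(W)$ and $Y=L$. In each pass let

$$E=\{u\in\mathbb Z^d:|u^Ty|\le\omega\text{ for all }y\in Y\},$$

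and compute a basis $u_1,\dots,u_r$ of the lattice $\mathbb Z^d\cap\operatorname{span}E$. All $u_i$ are orthogonal to $L$. If $r\ge1$, compute $\tau$ from (3.2). There are three cases.

(a) *$r=0$.* Stop with $U'=\theta$. For real $t\ge\theta$ with $t>v(W)$ we have $Y\subset\operatorname{cl}(G(t)-G(t))$. So $G(t)$ has width greater than $\omega$ in every nonzero integer direction, and it contains an integer point. This proves $v^*\le U'$ and property 2.

(b) *$r\ge1$ and $\tau\ge U$.* Stop with $U'=U$.

(c) *$r\ge1$ and $\tau<U$.* We claim that some $y_1,\dots,y_r\in B(\tau)$ satisfy the remaining constraints of (3.2). If $\tau=-\infty$, any feasible point will do, by Lemma 3.1, part 3. Otherwise we may restrict (3.2) to $y_j\in L^\perp$ and $t\le\tau+1$. The feasible set is then compact by Lemma 3.1, part 2, so $\tau$ is attained.

Compute these vectors, add them to $Y$, replace $\theta$ by $\max\{\theta,\tau\}$, and start a new pass. The rank $r$ decreases. For suppose that the new, smaller set $E$ contained independent vectors $w_1,\dots,w_r$. They are integer combinations of the $u_i$, and therefore

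$$r!\,\omega^r\ge|\det(w_i^Ty_j)|\ge|\det(u_i^Ty_j)|\ge(2p\omega)^r,$$

which is false. Thus (3.2) is solved at most $d$ times.

It remains to generate the cuts. If $U'=v(W)$, separate $C(U')$ from $W$. Otherwise $v(W)<U'\le\tau$ for the value $\tau$ of some pass. In case (b) this is the last pass, and in case (a) it is the pass that last raised $\theta$. Lemma 3.2 gives a direction $u$ for $G(U')$. Compute $\alpha=\inf\{u^T\zeta:\zeta\in G(U')\}$, and separate $C(U')$ from the two subsets $u^T\zeta<\alpha$ and $u^T\zeta>\alpha+\Omega$ of $W$. □

### 3.2. Elimination of a Residue Class.

Let $\kappa\ge10$ be the smallest integer with

$$M:=2^\kappa>\Omega=2p^5.$$

Thus $\kappa=O(\log 2p)$. For the current set $P$ we use the following notation:

- $S=P\cap\mathbb Z^p$ and $S(\rho,q)=\{z\in S:z\equiv\rho\bmod q\}$;
- $R_q$ is the set of residues $\rho\in(\mathbb Z/q\mathbb Z)^p$ with $S(\rho,q)\ne\emptyset$, and $\nu_q=|R_q|$;
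- for $\rho\in R_M$, $\beta(\rho)$ is the number of elements of $R_{2M}$ congruent to $\rho$ modulo $M$.

The sets $R_q$ can be computed with O2, and they only shrink as cuts are added.

> **Procedure** CLEAR$(\rho)$, for $\rho\in R_M$
>
> **while** $S(\rho,M)\ne\emptyset$: apply Proposition 3.1 to $W=\operatorname{aff}S(\rho,M)$, set $U:=U'$, and add the cuts to $P$.

One execution of the loop body is an *iteration*. It preserves (3.1), because $C(U')\subset C(U)$.

LEMMA 3.3. *CLEAR$(\rho)$ takes at most $\min\{p+1,\beta(\rho)\}$ iterations.*

*Proof.* Let $z,z'\in S(\rho,M)$ have coordinates $\zeta,\zeta'$. Then $z^0+(z-z')/M$ is an integer point of $W$, so $\zeta-\zeta'\in M\mathbb Z^d$. For integer $u$, the bound $|u^T(\zeta-\zeta')|\le\Omega<M$ therefore forces $u^T\zeta=u^T\zeta'$. By property 1 of Proposition 3.1, every iteration empties the class or lowers its dimension. Hence there are at most $d+1$ iterations, where $d\le p$ is the initial dimension.

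Among the $d$-simplices with vertices in the initial class, choose one of least volume. If two of its vertices were congruent modulo $2M$, their midpoint would belong to the class, since $P$ is convex. This would give a simplex of half the volume. So $\beta(\rho)\ge d+1$. □

This already gives finite termination. Clearing the residues of arbitrary master solutions empties $S$ within $(p+1)M^p$ iterations. We now choose the residues more carefully.

### 3.3. Selection of Residue Classes.

We measure progress by the harmonic numbers $H(\nu)=\sum_{i=1}^{\nu}1/i$. They satisfy $H(\nu)\le1+\ln\nu$ and $H(\nu)-H(\nu-\delta)\ge\delta/\nu$ for $\nu\ge1$ and $0\le\delta\le\nu$. For $\rho\in R_q$ the residue $2\rho$ modulo $2q$ is well defined, and we put

$$\pi_q(\rho)=|\{a\in R_{2q}:2\rho-a\in R_{2q}\}|.$$

LEMMA 3.4. *We have $\sum_{\rho\in R_q}\pi_q(\rho)\ge2^{-p}\nu_{2q}^2$. If further cuts empty $S(\rho,q)$, then $H(\nu_{2q})$ decreases by at least $\pi_q(\rho)/(2\nu_{2q})$, evaluated before these cuts.*

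*Proof.* By the Cauchy–Schwarz inequality, at least $2^{-p}\nu_{2q}^2$ ordered pairs $a,a'\in R_{2q}$ agree modulo $2$. Representatives of such a pair in $S$ have their midpoint in $S$. Its residue $\rho\in R_q$ satisfies $a+a'=2\rho$. This proves the first claim.

For the same reason, $a$ and $2\rho-a$ cannot both remain once $S(\rho,q)$ is empty. As $a\mapsto2\rho-a$ is an involution, at least $\pi_q(\rho)/2$ residues disappear. □

A class with modulus $q<M$ can contain $(M/q)^p$ classes modulo $M$. The next lemma empties it by clearing suitable averages of its points.

LEMMA 3.5. *Let $2\le q\le M$, $s=\lfloor\sqrt q\rfloor$ and $\rho\in R_q$. Calls of CLEAR can be chosen so that $S(\rho,q)$ is emptied within $M^2\nu_M^{2/s}$ iterations, with $\nu_M$ evaluated at the start.*

*Proof.* Let $\mathcal A=\{a\in R_{qM}:a\equiv\rho\bmod q\}$, so $|\mathcal A|\le M^p$. Given a $q$-tuple from $\mathcal A$, choose representatives in $S$. Their average is integral and lies in $S$. Its residue $y\in R_M$ is determined by the condition that the tuple sums to $qy$ modulo $qM$. We call $y$ the *mean* of the tuple.

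In particular, sums of $q$ elements of $\mathcal A$ take at most $\nu_M$ values. The same holds for sums of $k\le q$ elements, as one sees by appending $q-k$ copies of a fixed element.

For $y\in R_M$ let $K_y$ be a smallest subset of $\mathcal A$ that contains an entry of every $q$-tuple with mean $y$. After CLEAR$(y)$ no such tuple survives, so at least $|K_y|$ elements have left $\mathcal A$. We show that $m=\max_y|K_y|$ satisfies

$$m\ge\frac{|\mathcal A|}{(2s+1)\,\nu_M^{2/s}}.\tag{3.3}$$

Let $T_k$ be the largest number of pairs $(\alpha,\alpha')\in\mathcal A^k\times\mathcal A^{k+1}$ for which both $\alpha$ and $\alpha'$ have prescribed sums. Then $T_0=1$.

For $1\le k\le s$ write $q=ik+j$ with $0\le j<k$. Since $q\ge k^2$, we have $i>j$, and $q=(i-j)k+j(k+1)$. So $i-j$ copies of $\alpha$ and $j$ copies of $\alpha'$ form a $q$-tuple. Its mean $y$ depends only on the two prescribed sums, and one of the $2k+1$ entries of $(\alpha,\alpha')$ lies in $K_y$.

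Record the position and value of such an entry, and the value of the first entry of the other tuple. Deleting these two entries leaves a pair in $\mathcal A^{k-1}\times\mathcal A^k$ with known sums. Therefore

$$T_k\le(2k+1)\,m\,|\mathcal A|\,T_{k-1}.$$

Since $s+1\le q$, there are at most $\nu_M^2$ possible pairs of sums for $k=s$. Hence

$$|\mathcal A|^{2s+1}\le\nu_M^2T_s\le\nu_M^2\big((2s+1)m|\mathcal A|\big)^s,$$

which implies (3.3).

Now repeatedly clear a residue $y$ that maximizes $|K_y|$, recomputing $\mathcal A$ each time. Each call lowers $H(|\mathcal A|)$ by at least $1/((2s+1)\nu_M^{2/s})$. The number of iterations is thus at most

$$(p+1)(2s+1)(1+p\ln M)\,\nu_M^{2/s}\le12M^{9/10}(\ln M)\,\nu_M^{2/s}\le M^2\nu_M^{2/s},$$

where we used $p\le M^{1/5}$ and $M\ge2^{10}$. □

### 3.4. The Algorithm.

We call a modulus $q\in\{2^{10},2^{11},\dots,M\}$ *crowded* if

$$\nu_{2q}\ge M^3\,\nu_M^{2/\lfloor\sqrt q\rfloor}\,\nu_q.$$

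For such a modulus, the progress in Lemma 3.4 outweighs the cost in Lemma 3.5.

> **Algorithm 1** RESIDUE CLASS OUTER APPROXIMATION FOR (1.1)
>
> **Input:** Problem (1.1). **Output:** The value $v^*$.
>
> **Initialization:** $U:=\infty$, $P:=\mathbb R^p$.
>
> 1. **while** $S\ne\emptyset$ and some $q$ is crowded: choose $\rho\in R_q$ maximizing $\pi_q(\rho)$, and empty $S(\rho,q)$ as in Lemma 3.5.
> 2. **while** $S\ne\emptyset$: choose $\rho\in R_M$ maximizing $\pi_M(\rho)/\beta(\rho)$, and call CLEAR$(\rho)$.
> 3. **return** $U$.

THEOREM 3.1. *Assume exact arithmetic and the oracles O1 and O2. For every instance of (1.1), Algorithm 1 returns $v^*\in[-\infty,\infty]$ after at most*

$$2^{p+1}(14p+5\kappa^2+2)=O(p2^p)$$

*iterations. Each iteration adds at most two lexicographic cuts and calls O1 at most $O(p^2N)$ times. If $v^*$ is finite, a second run with the same bounds decides whether it is attained and, if so, yields an optimal solution.*

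*Proof.* Consider a pass of step 1 with modulus $q$, and put $X=\nu_M^{2/\lfloor\sqrt q\rfloor}$. By Lemma 3.4, $\pi_q(\rho)\ge2^{-p}\nu_{2q}^2/\nu_q$. So $H(\nu_{2q})$ decreases by at least

$$\frac{\nu_{2q}}{2^{p+1}\nu_q}\ge\frac{M^3X}{2^{p+1}}.$$

By Lemma 3.5 the pass takes at most $M^2X$ iterations. Initially $H(\nu_{2q})\le1+p\ln(2M)\le p(\kappa+1)$, and there are fewer than $\kappa$ moduli. Step 1 therefore takes at most

$$2^{p+1}\,\frac{p\,\kappa(\kappa+1)}{M}\le2^{p+1}$$

iterations, since $p\le M^{1/5}$ and $\kappa(\kappa+1)\le2^{4\kappa/5}$ for $\kappa\ge10$.

Suppose that $S\ne\emptyset$ after step 1. Then no modulus is crowded. We have

$$\sum_{j\ge10}\frac{2}{\lfloor2^{j/2}\rfloor}\le\sum_{j\ge10}4\cdot2^{-j/2}<\frac12.$$

Multiplying the ratios $\nu_{2q}/\nu_q$ and using $\nu_{1024}\le2^{10p}$ gives

$$\ln\nu_{2M}\le10p\ln2+3\kappa\ln M+\tfrac12\ln\nu_M.$$

As $\nu_M\le\nu_{2M}$, it follows that

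$$\ln\nu_{2M}\le14p+5\kappa^2.\tag{3.4}$$

In step 2 we have $\sum_\rho\beta(\rho)=\nu_{2M}$. By Lemma 3.4 the chosen residue satisfies $\pi_M(\rho)/\beta(\rho)\ge2^{-p}\nu_{2M}$, so clearing it lowers $H(\nu_{2M})$ by at least $\beta(\rho)/2^{p+1}$. By Lemma 3.3 this takes at most $\beta(\rho)$ iterations. In view of (3.4), step 2 ends within $2^{p+1}(1+14p+5\kappa^2)$ iterations.

At termination $S=\emptyset$, so $U=v^*$ by (3.1). The cost of an iteration is given by Proposition 3.1.

Now let $v^*$ be finite. Run the algorithm on

$$\inf\{\eta:\ x\in F,\ c^Tx\le v^*,\ \|x_J\|\le\eta,\ x_J\in\mathbb Z^p\},\tag{3.5}$$

which has the form (1.1) with $N+2$ cones. Its value $\eta^*\ge0$ is finite exactly if $v^*$ is attained. Assume this is so, and let $C$ and $v(\cdot)$ now refer to (3.5).

Let $W$ be the subspace of the last iteration that lowered $U$. By property 2 of Proposition 3.1, $W\cap C(t)$ contains an integer point for every $t>\eta^*$. The same property gives $\eta^*=v(W)$, because $C(\eta^*)$ contains no integer point.

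Only finitely many integer points have norm below $\eta^*+1$. So $W\cap C(\infty)$ contains an integer point of norm $v(W)$. It is the unique point of least Euclidean norm in this convex set. Hence the continuous problem defining $v(W)$ has a minimizer, and every minimizer has integral $x_J$. Lemma 2.2 finds one, and it is optimal for (1.1). □

*Remark.* The selection rules make finitely many calls of O2, but they enumerate residues and are far from polynomial in $p$. Theorem 3.1 is not a bound on running time, and it makes no statement about inexact solvers.

## 4. Examples and a Lower Bound.

**Ordinary linear cuts do not suffice.** Related failures are described in [4, 6]. The following compact instance also defeats strict linear inequalities:

$$\min\{w-z_1:\ w^2\le z_2,\ |z_1|\le\tfrac12,\ |z_2|\le\tfrac12,\ z\in\mathbb Z^2\}.$$

Only the origin is feasible, so $v^*=0$. The set $C(0)$ contains $(\varepsilon,0)$ and $(-\varepsilon,4\varepsilon^2)$ for all small $\varepsilon>0$.

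A weak or strict linear inequality that holds on $C(0)$ and fails at $0$ must have the form $a^Tz>0$. Then $a_1>0$ and $-a_1+4a_2\varepsilon>0$ for all small $\varepsilon>0$, which is impossible. By Fourier–Motzkin elimination, no finite set of linearizations together with the cutoff $w-z_1<0$ excludes $z=0$. The valid cut $(z_2,z_1,-1)\ge_{\rm lex}0$ does exclude it.

**Fixed assignments do not suffice.** Consider the rational instance

$$\inf\{\eta:\ \|(z_1,z_1)\|\le z_2+\eta,\ \ \|(z_2-\eta,z_2-\eta)\|\le2z_1,\ \ z_1,z_2\ge1,\ \ z\in\mathbb Z^2\}.$$

For fixed $z$ the optimal value is $|z_2-\sqrt2z_1|>0$, whereas $v^*=0$. So no incumbent ever has the value $v^*$. Algorithm 1 starts with $W=\mathbb R^2$ and finds $v(W)=0$ and $L=\mathbb R(1,\sqrt2)$. No nonzero integer vector is orthogonal to $L$. Case (a) in the proof of Proposition 3.1 applies, and the algorithm returns $0$ after one iteration.

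**The factor $2^p$ is necessary.** The example of Hijazi, Bonami and Ouorou [20] also applies to lexicographic cuts. The ball

$$\sum_{j=1}^p\left(z_j-\tfrac12\right)^2\le\frac{p-1}{4}$$

contains no integer point. So $U=\infty$ throughout, and any method maintaining (3.1) uses only cuts valid for the ball. The ball contains the midpoint of any two distinct points of $\{0,1\}^p$. Since the set removed by a cut is convex, each cut removes at most one of these points. At least $2^p$ cuts are therefore needed.

## 5. Summary.

Given exact oracles for regular SOCPs and for integer linear feasibility, outer approximation with lexicographic cuts solves every MISOCP in $O(p2^p)$ iterations. Facial reduction takes the place of the Slater condition. Elimination of residue classes takes the place of boundedness, and subproblems on affine subspaces capture unattained infima. Whether the remaining factor $p$ in the number of cuts can be removed is left open.
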